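\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{result}[theorem]{Result}

\title{EFX Allocations for Indivisible Chores: \\ Sharp Limits on Disagreement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kobayashi, Mahara, and Sakamoto proved that an EFX allocation of additive chores exists when all agents but one order the chores identically, even if the exceptional agent has an arbitrary monotone cost function. We study how far this theorem can be extended. Suppose that $n\ge 4$ agents start from a common additive cost function, and that at most $k$ of them change their costs on a fixed set of at most $t$ chores. We show that an EFX allocation is guaranteed if and only if $k\le 1$ or $t\le 3$. For two types of additive agents with a minority of size $k\ge 2$, we show that the largest number of disputed chores that guarantees existence is exactly $k+1$. The existence proofs give polynomial-time algorithms. Finally, we construct an instance with three agents and no EFX allocation in which one agent is additive and the other two are monotone submodular. For goods, no such instance exists.
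\end{abstract}

\section{Introduction}
In discrete fair division, a set $M$ of $m$ indivisible items has to be divided among a set $N$ of $n$ agents. The items are \emph{goods} if the agents want them and \emph{chores} if they do not. Envy cannot always be avoided, and a central relaxation of envy-freeness is \emph{envy-freeness up to any item} (EFX)~\cite{CKMPSW}. EFX allocations exist when all agents have the same preferences. This paper asks how much the agents may disagree before that guarantee is lost.

\paragraph{EFX for goods}
An allocation of goods is EFX if any envy disappears once an arbitrary good is removed from the envied bundle. EFX allocations exist for three additive agents~\cite{CGM}. Akrami et al.~\cite{AACGMM} showed that it suffices for one of the three to be additive, while the other two are only monotone. For any $n$, Ghosal et al.~\cite{GHNV} proved existence for additive valuations when $n-2$ agents are identical. Thus two exceptional agents are harmless for goods, although EFX allocations can fail to exist for three submodular agents~\cite{AMMMSSW}.

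\paragraph{EFX for chores}
An allocation $(A_1,\dots,A_n)$ of chores is EFX if $c_i(A_i\setminus\{e\})\le c_i(A_j)$ for all $i,j\in N$ and $e\in A_i$, where $c_i$ is the cost function of agent $i$. Li et al.~\cite{LLW} proved existence for additive agents who order the chores identically. Kobayashi, Mahara, and Sakamoto~\cite[Theorem 4.1]{KMS} showed that one agent may deviate from the common ordering, and remarked that she need not be additive.

On the negative side, He and Tao~\cite{HT} gave additive instances without EFX allocations for every $n\ge4$. Their instances have two groups of $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ agents, which disagree on $4\lceil n/2\rceil+2$ chores. So both the number of deviating agents and the number of disputed chores grow with $n$. For three agents, counterexamples are known with superadditive~\cite{CS} and with submodular~\cite{Chr} costs, but to our knowledge none has an additive agent.

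\subsection{Our Results}
Call a chore \emph{disputed} if two agents assign different costs to it. Given an ordering $e_1,\dots,e_m$ of the chores, we say that a cost function $v$ \emph{demotes at most $k$ chores} if there is a set $D$ of at most $k$ chores such that $v(e_s)\ge v(e_t)$ whenever $s<t$ and $e_s\notin D$. That is, only chores in $D$ can be cheaper than a later chore.

\begin{result}[Theorem~\ref{thm:counter}]\label{res:counter}
For all $n\ge4$ and $2\le k\le n-2$, there is an instance with no EFX allocation in which $n-k$ agents share one additive cost function, $k$ agents share another, and only $k+2$ chores are disputed. The second function demotes at most $k+1$ chores relative to the ordering of the first.
\end{result}

\begin{result}[Theorem~\ref{thm:three}]\label{res:three}
If the costs are additive and at most three chores are disputed, then an EFX allocation exists and can be found in polynomial time.
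\end{result}

\begin{result}[Theorems~\ref{thm:demote} and~\ref{thm:types}]\label{res:group}
Suppose that the costs are additive and that $k<n$ agents share a cost function $v$. An EFX allocation exists and can be found in polynomial time in each of the following cases:
\begin{enumerate}
\item[(i)] the other agents have a common ordering, in which $v$ demotes at most $k$ chores;
\item[(ii)] the other agents share a cost function, $2\le k\le n/2$, and at most $k+1$ chores are disputed.
\end{enumerate}
\end{result}

\begin{result}[Theorem~\ref{thm:n3}]\label{res:n3}
There is an instance with three agents, eight chores, and no EFX allocation in which one cost function is additive and the other two are monotone submodular.
\end{result}

Result~\ref{res:counter} with $k=2$ shows that the theorem of~\cite{KMS} does not extend to two exceptional agents for any $n\ge 4$, even if they disagree with the others on only four chores. Result~\ref{res:three} shows that four is the exact threshold, regardless of how many agents disagree. Together with~\cite{KMS}, they give a complete classification.

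\begin{corollary}
Let $n\ge4$. Consider the additive instances in which all but at most $k$ agents have the same cost function and at most $t$ chores are disputed. All of them have an EFX allocation if and only if $k\le1$ or $t\le3$.
\end{corollary}

Result~\ref{res:group} shows that both bounds in Result~\ref{res:counter} are optimal: the number of demoted chores for every $2\le k\le n-2$, and the number of disputed chores for every $2\le k\le n/2$.

Result~\ref{res:n3} concerns $n=3$, where no additive counterexample is known. It shows that the remark in~\cite{KMS} on a non-additive agent does not extend to two such agents, and that the theorem of Akrami et al.~\cite{AACGMM} is false for chores.

\subsection{Related Work}
\paragraph{Exact EFX for additive chores}
EFX allocations exist when $m\le2n$~\cite{KMS} and when there are two types of chores~\cite{ALRS}. For three agents, Zhang proved existence when $m\le 8$~\cite{Z1} and when the cost matrix has rank at most two~\cite{Z2}. The general three-agent case is open, and we do not settle it.

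\paragraph{Approximate EFX for additive chores}
Garg and Murhekar~\cite{GM} showed that $2$-EFX allocations always exist. Qin et al.~\cite{QFLLC} gave an instance with four agents and ten chores in which no factor below $11/10$ is attainable. We consider only exact EFX.

\paragraph{Techniques}
Both of our counterexamples use the gap-filling idea of He and Tao~\cite{HT}: there are $n-1$ large chores, and the one bundle without such a chore must be costly enough for the other agents but not too costly for its holder. The group sizes in Section~\ref{sec:counter} are modeled on their example of the incompatibility of EFX and Pareto optimality. Our algorithms build on the EFX-graph and the insertion lemma of~\cite{KMS}, and on top-trading cycles~\cite{BSV,LLW}.

\subsection{Organization}
Section~\ref{sec:pre} fixes notation and proves an insertion lemma. Section~\ref{sec:counter} presents the additive counterexample. Section~\ref{sec:three} treats three disputed chores, and Section~\ref{sec:group} treats a deviating group. Section~\ref{sec:n3} presents the three-agent counterexample.

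\section{Preliminaries}\label{sec:pre}
Cost functions are nonnegative and monotone, and vanish on the empty set. They are additive except in Section~\ref{sec:n3}. We write $c(e)$, $X\cup e$, and $X\setminus e$ for $c(\{e\})$, $X\cup\{e\}$, and $X\setminus\{e\}$. A \emph{partition} of $M'\subseteq M$ consists of $n$ disjoint, possibly empty \emph{bundles} with union $M'$. An \emph{allocation} also assigns the bundles bijectively to the agents.

\paragraph{EFX-graph}
A cost function $c$, or an agent who has it, \emph{accepts} a bundle $X$ of a partition if $c(X\setminus e)\le c(X')$ for every $e\in X$ and every bundle $X'$. The \emph{EFX-graph}~\cite{KMS} joins each agent to the bundles she accepts, so its perfect matchings are the EFX allocations with the given bundles. Given a partition of $M'$, a chore $e\notin M'$ is \emph{light} for $c$ if $c(e)\le c(f)$ for all $f\in M'$. The following facts are immediate, and we use them throughout.

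\begin{observation}\label{ob:basic}
Fix a partition and a cost function $c$.
\begin{enumerate}
\item[(i)] $c$ accepts each of its cheapest bundles.
\item[(ii)] If $c$ accepts $X$, it still does after a chore is added to another bundle.
\item[(iii)] If $e$ is light for $c$ and is added to a bundle $X$ that is cheapest for $c$, then $c$ accepts $X\cup e$.
\end{enumerate}
\end{observation}

Let $R\subsetneq N$ be a possibly empty set of agents with a common cost function $v$. An allocation $A$ \emph{favors} $R$ if $v(A_i)\le v(A_j)$ for all $i\in R$ and $j\notin R$. In particular, $A$ favors $\{d\}$ if and only if agent $d$ envies nobody. For $|R|\le1$, the next lemma is essentially \cite[Lemma 4.2]{KMS}.

\begin{lemma}\label{lem:insert}
Let $A$ be an EFX allocation of $M'$ that favors $R$. Suppose that $e\notin M'$ is light for all agents outside $R$ and, if $|R|\ge2$, also for $v$. Then an EFX allocation of $M'\cup e$ that favors $R$ can be found in polynomial time.
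\end{lemma}
\begin{proof}
Each agent outside $R$ points to the holder of one of her cheapest bundles. If the pointers contain a cycle, possibly a loop, give each agent on it the bundle she points to, and add $e$ to one of these bundles. The result is EFX and favors $R$.

Otherwise, the pointers lead from every agent outside $R$ into $R$. Let $P$ and $Y$ be $v$-cheapest bundles among those held inside and outside $R$, respectively.
\begin{description}
\item[Case 1:] $v(P\cup e)\le v(Y)$.\\
Add $e$ to $P$. The allocation still favors $R$. The holder of $P\cup e$ accepts it, by Observation~\ref{ob:basic}(i) if $|R|=1$ and by (iii) if $|R|\ge2$.
\item[Case 2:] $v(P\cup e)>v(Y)$.\\
Follow the pointers from the holder of $Y$ until they reach an agent $j\in R$, and let $Q=A_j$. Each agent before $j$ on this path takes the bundle she points to, $e$ is added to $Q$, and $j$ takes $Y$. The agents before $j$ accept their new bundles. Since $v(Q\cup e)\ge v(P\cup e)>v(Y)$, the allocation favors $R$. If $|R|=1$, then $Y$ is now cheapest for $j$. If $|R|\ge2$, then $v(Y\setminus f)\le v(Y)-v(e)<v(P)$ for all $f\in Y$. In both cases $j$ accepts $Y$.\qedhere
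\end{description}
\end{proof}

\begin{corollary}\label{cor:sequence}
Let $A$ be an EFX allocation of $M'$ that favors $R$. Suppose that the chores of $M\setminus M'$ are listed so that each is light for $v$ when its turn comes, and all but at most $|R|$ of them are light for all agents. Then an EFX allocation of $M$ can be found in polynomial time.
\end{corollary}
\begin{proof}
Insert the chores in the given order, using Lemma~\ref{lem:insert} for those that are light for all agents. Add any other chore to a $v$-cheapest bundle held in $R$, which preserves EFX. Then delete from $R$ an agent whose bundle is now the costliest in $R$. Only one bundle has changed, so the allocation favors the smaller set. The set $R$ can become empty only after the last such chore.
\end{proof}

\section{Non-existence of EFX with Few Disputed Chores}\label{sec:counter}
This section proves the additive impossibility result.

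\begin{theorem}\label{thm:counter}
Let $n\ge4$ and $2\le k\le n-2$. There are positive additive cost functions $u$ and $v$ on $2n+2$ chores such that no EFX allocation exists when $n-k$ agents have cost $u$ and $k$ agents have cost $v$. The two functions differ on exactly $k+2$ chores, and $v$ demotes at most $k+1$ chores in a non-increasing ordering of $u$.
\end{theorem}

Put $\ell=n-k$, $\beta=2k+4$, $\gamma=(\ell+2)\beta$, and $L=\beta\gamma$. The chores are $H\cup\{g\}\cup C\cup B$, with the costs in Table~\ref{tab:counter}. For example, if $n=4$ and $k=2$, the two rows are $(256,224,64,8)$ and $(256,252,1,8)$.

\begin{table}[htb]
\centering
\begin{tabular}{c|cccc}
 & $H$ & $g$ & $C$ & $B$\\ \hline
number of chores & $n-1$ & $1$ & $k+1$ & $\ell+1$\\ \hline
$u$ ($\ell$ agents) & $L$ & $L-\gamma$ & $2\gamma$ & $\beta$\\
$v$ ($k$ agents) & $L$ & $L-(k+2)$ & $1$ & $\beta$
\end{tabular}
\caption{The cost of each chore in Theorem~\ref{thm:counter}.}
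\label{tab:counter}
\end{table}

The idea is that $g$ leaves a gap below $L$, and the two groups disagree on its size. The $u$-agents see the gap filled only by a chore of $C$, and the $v$-agents only by a chore of $B$. Both kinds are therefore needed, but then each group finds one of the two superfluous.

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
The functions differ exactly on $C\cup g$. The order $H,g,C,B$ is non-increasing for $u$, and $v$ demotes only the chores of $C$.

Suppose that an EFX allocation exists. Call the $n$ chores of $H\cup g$ \emph{large}. Each costs at least $L-\gamma$ for every agent, whereas
\[
v(B\cup C)\le u(B\cup C)=(\ell+1)\beta+2(k+1)\gamma<(2k+3)\gamma=L-\gamma .
\]
If an agent held two large chores, some bundle would have none, and she would envy it even after removing one of the two. So each bundle has exactly one large chore. Let $S$ be the bundle containing $g$, and call the other $n-1$ bundles \emph{$H$-bundles}.

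\begin{claim}\label{cl:both}
$S$ contains a chore of $C$ and a chore of $B$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:both}]
Suppose that $S\cap C=\emptyset$. Then $u(S)\le L-\gamma+(\ell+1)\beta<L$, so every $H$-bundle held by a $u$-agent is a singleton. There is such a bundle because $\ell\ge2$, and it costs $L$ for everyone. As all costs are positive, every $H$-bundle then contains at most one chore of $B\cup C$. Hence the $k+1$ chores of $C$ lie in distinct $H$-bundles held by $v$-agents. This is impossible, as there are only $k$ such agents.

Suppose that $S\cap B=\emptyset$. Then $v(S)\le L-(k+2)+(k+1)<L$. Since $k\ge2$, the same argument places the $\ell+1$ chores of $B$ in distinct $H$-bundles held by $u$-agents, which is again impossible.
\end{proof}

By the claim, at most $k$ chores of $C$ and at most $\ell$ chores of $B$ lie outside $S$. Since $k,\ell<n-1$, some $H$-bundle $X$ avoids $C$ and some $H$-bundle $X'$ avoids $B$. If a $u$-agent holds $S$, then for $e\in S\cap B$,
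\[
u(S\setminus e)\ge L+\gamma>L+\ell\beta\ge u(X).
\]
If a $v$-agent holds $S$, then for $e\in S\cap C$,
\[
v(S\setminus e)\ge L-(k+2)+\beta>L+k\ge v(X').
\]
In both cases the allocation is not EFX.
\end{proof}

\section{Existence of EFX with Three Disputed Chores}\label{sec:three}
We next show that four disputed chores are necessary for non-existence. Each agent may have her own costs for the disputed chores.

\begin{theorem}\label{thm:three}
If the costs are additive and at most three chores are disputed, then an EFX allocation exists and can be found in polynomial time.
\end{theorem}

As in the algorithm of~\cite{KMS} for $m\le2n$, we reserve chores for agents who find them cheap and insert them in reverse order. This handles two disputed chores. The difficulty is the third, $w$, because both agents with a reserved chore may find $w$ much cheaper than everyone else does. The following lemma, which is also used in Section~\ref{sec:group}, gives a partition that serves a low and a high cost for $w$ at once.

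Let $K$ be a set of chores with cost function $u$, and let $w\notin K$. For $t\ge0$, let $u_t$ be the additive extension of $u$ with $u_t(w)=t$. In a partition of $K\cup w$, we write $W$ for the bundle containing $w$ and call the other bundles \emph{clean}. If $u_t$ accepts a clean bundle, then so does $u_{t'}$ for every $t'\ge t$.

\begin{lemma}\label{lem:one}
Let $0\le\pi\le\beta$ and $2\le k\le n-1$. One can find in polynomial time a partition of $K\cup w$ and a family $\mathcal F$ of $k$ of its bundles such that
\begin{enumerate}
\item[(a)] $u_\beta$ accepts every clean bundle;
\item[(b)] $\mathcal F$ consists of $k$ cheapest bundles for $u_\pi$, and $u_\pi$ accepts each of them;
\item[(c)] $W\in\mathcal F$, or $u_\beta$ accepts $W$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with empty bundles. Add the chores of $K$ of cost at least $\beta$ in non-increasing order, and then $w$, each to a currently cheapest bundle. Let $\lambda=u(W\setminus w)$. Every bundle costs at least $\lambda$ under both functions, and at most $\lambda$ after any one chore is removed. So both functions accept all bundles, and (a)--(c) hold for any $k$ cheapest bundles for $u_\pi$.

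Now insert the remaining chores in non-increasing order, maintaining (a)--(c). The next chore $e$ is light for $u_\beta$. For $u_\pi$, it is no costlier than any inserted chore except possibly $w$. Let $P$ and $Y$ be $u_\pi$-cheapest bundles inside and outside $\mathcal F$, respectively, and let $Q$ be a cheapest bundle for $u_\beta$.
\begin{description}
\item[Case 1:] $Q\notin\mathcal F$.\\
Add $e$ to $Q$. Since $u_\beta$ accepts $Q\cup e$, all three conditions are preserved.

\item[Case 2:] $Q\in\mathcal F$ and $u_\pi(Y)<u_\pi(P)+u(e)$.\\
Add $e$ to $Q$, and replace $Q$ by $Y$ in $\mathcal F$. Since $u_\beta$ accepts $Q\cup e$, conditions (a) and (c) hold. Since $u_\pi(Q\cup e)>u_\pi(Y)$, the new family consists of $k$ cheapest bundles.

It remains to check that $u_\pi$ accepts $Y$. Removing a chore other than $w$ leaves cost at most $u_\pi(Y)-u(e)<u_\pi(P)$. If $w\in Y$, then $P$ is clean and $u_\beta$ accepted $Y$ by (c), so $u(Y\setminus w)\le u_\beta(P)=u_\pi(P)$.

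\item[Case 3:] $Q\in\mathcal F$ and $u_\pi(P)+u(e)\le u_\pi(Y)$.\\
If $P$ is clean, add $e$ to it. Removing any chore from $P\cup e$ leaves cost at most $u(P)$, so both functions accept it, and (a)--(c) hold.

Suppose that $P=W$, and put $W'=(W\setminus w)\cup e$. Since $k\ge2$, the family $\mathcal F$ contains a bundle $Z$ that is cheapest among all clean bundles. If $u(W')\le u(Z)$, add $e$ to $W$. Removing $w$ from $W\cup e$ leaves cost at most $u(Z)$, and removing another chore leaves $u_\pi$-cost at most $u_\pi(W)$. So (a)--(c) hold.

If $u(W')>u(Z)$, replace $W$ and $Z$ by $W'$ and $Z\cup w$, both in the partition and in $\mathcal F$. We have
\[
u(W\setminus w)+\pi\le u(Z)<u(W\setminus w)+u(e),
\]
so $\pi<u(e)$. Every bundle now costs at least $u(Z)$ under both functions. After any one chore is removed, every bundle has $u_\pi$-cost at most $u(Z)$. For $W'$ this follows from the displayed inequality, for $Z\cup w$ from $\pi<u(e)$, and for the other bundles from (a). Thus $u_\pi$ accepts all bundles, and $u_\beta$ accepts the clean ones. Finally, both new bundles have $u_\pi$-cost at most $u(W')+\pi=u_\pi(P)+u(e)\le u_\pi(Y)$. Hence (a)--(c) hold.\qedhere
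\end{description}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
For $n\le2$ the theorem follows from~\cite[Theorem 4.1]{KMS}, and for $m\le n$ it is trivial. So let $m>n\ge3$. Fix a set $D$ of three chores that contains all disputed ones, and let $u$ be the common cost function on $M\setminus D$.

Choose $d\in N$ and $x\in D$ to minimize $c_d(x)$. Then choose $a\in N\setminus d$ and $y\in D\setminus x$ to minimize $c_a(y)$. Let $w$ be the third chore of $D$. Split $M\setminus D$ into
\[
K_1=\{e: u(e)\ge c_a(y)\},\quad K_2=\{e: c_d(x)\le u(e)<c_a(y)\},\quad K_3=\{e: u(e)<c_d(x)\}.
\]
We first partition $K_1\cup w$. We then insert $y$, $K_2$, $x$, and $K_3$ in this order, taking $K_2$ and $K_3$ in non-increasing order of cost. By the choice of $(d,x)$ and $(a,y)$, when its turn comes,
\begin{itemize}
\item $y$ is light for $a$, and $x$ is light for $d$;
\item each chore of $K_2$ is light for all agents except possibly $d$;
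\item each chore of $K_3$ is light for all agents.
\end{itemize}

\paragraph{Step 1: partitioning $K_1\cup w$.}
Call the agents other than $a$ and $d$ \emph{ordinary}. Let $b$ be an ordinary agent with the smallest cost for $w$, and let $p\in\{a,d\}$ have the larger cost for $w$. Apply Lemma~\ref{lem:one} to $K_1$ and $w$ with
\[
k=2,\qquad \beta=c_b(w),\qquad \pi=\min\{c_p(w),\beta\}.
\]
Let $Y\in\mathcal F$ be a cheapest clean bundle. The partition has the following properties.
\begin{enumerate}
\item[(P1)] Every ordinary agent accepts every clean bundle.
\item[(P2)] Agent $p$ accepts $Y$.
\item[(P3)] If $b$ does not accept $W$, then $\mathcal F=\{W,Y\}$ and $c_a(w),c_d(w)\le\pi$.
\end{enumerate}
Indeed, (P1) follows from (a), and (P2) from (b) and $c_p(w)\ge\pi$. If $b$ does not accept $W$, then $W\in\mathcal F$ by (c). So $u_\pi$ accepts $W$ while $u_\beta$ does not, which forces $\pi\ne\beta$ and hence $\pi=c_p(w)$. This gives (P3).

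\paragraph{Step 2: inserting $y$.}
We show that one of the following two states can be reached.
\begin{enumerate}
\item[(S1)] We have an EFX allocation in which $d$ holds a bundle that is cheapest for her.
\item[(S2)] We have a partition with a bundle $V$ such that $a$ accepts $V$, agent $d$ accepts some other bundle, and every ordinary agent accepts all bundles other than $V$.
\end{enumerate}
\begin{description}
\item[Case 1:] $W$ is cheapest for $a$.\\
Add $y$ to $W$. Agent $a$ accepts $V=W\cup y$. If $p=d$, then (S2) holds by (P1) and (P2). If $p=a$, let $d$ take a cheapest bundle. Agent $a$ takes $V$ if it is still available, and $Y$ otherwise. The ordinary agents take the remaining bundles, which are clean. This gives (S1).

\item[Case 2:] $W$ is not cheapest for $a$.\\
Then $Y$ is cheapest for $a$. By (P1), every clean bundle costs at most $u(Y)$ after the removal of any chore, so $a$ accepts all clean bundles. Add $y$ to $Y$. Agent $a$ accepts $Y\cup y$.
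\begin{description}
\item[Case 2-1:] $b$ accepted $W$ in Step 1.\\
Let $d$ take a cheapest bundle. Give $Y\cup y$ to $a$ and $W$ to $b$, except for a bundle that $d$ has taken. All remaining bundles are clean and unchanged, and all remaining agents accept them. This gives (S1).
\item[Case 2-2:] $b$ did not accept $W$ in Step 1.\\
By (P3) and (b), we have $c_d(W)\le u_\pi(W)\le u(X)$ for every bundle $X$ other than $W$ and $Y\cup y$. So one of these two is cheapest for $d$, and she takes it. Agent $a$ takes the other. She accepts $W$, since $c_a(W\setminus f)\le u_\pi(W\setminus f)\le u(Y)$ for all $f\in W$. The ordinary agents take the rest, which gives (S1).
\end{description}
\end{description}

\paragraph{Step 3: inserting $K_2$ and $x$.}
Once (S1) holds, Lemma~\ref{lem:insert} with $R=\{d\}$ preserves it while the rest of $K_2$ is inserted. We then add $x$ to the bundle of $d$ and obtain an EFX allocation.

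Suppose that (S2) holds. If $V$ is not cheapest for $d$, give $V$ to $a$ and a cheapest bundle to $d$. If $V$ is cheapest for $d$ but not for $a$, give $V$ to $d$ and a cheapest bundle to $a$. In both cases the ordinary agents take the rest, and (S1) holds.

It remains to consider the case where $V$ is cheapest for both $a$ and $d$. Add the next chore to $V$. If this chore belongs to $K_2$, it is light for $a$, so (S2) still holds and we repeat. If it is $x$, then $d$ accepts $V\cup x$, and we proceed as follows.
\begin{itemize}
\item If $V\cup x$ is still cheapest for $a$, she takes it, and $d$ takes the other bundle provided by (S2).
\item Otherwise, $a$ takes a cheapest bundle and $d$ takes $V\cup x$.
\end{itemize}
The ordinary agents take the rest, and the allocation is EFX.

\paragraph{Step 4: inserting $K_3$.}
Lemma~\ref{lem:insert} with $R=\emptyset$ inserts the remaining chores and yields an EFX allocation of $M$.

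\medskip
The algorithm sorts the chores, calls Lemma~\ref{lem:one} once, and performs at most $m$ further insertions. Each of these takes polynomial time.
\end{proof}

\section{When a Group of $k$ Agents Deviates}\label{sec:group}
Here we show that the bounds $k+1$ and $k+2$ in Theorem~\ref{thm:counter} cannot be lowered. The first theorem requires only a common ordering outside the group.

\begin{theorem}\label{thm:demote}
Suppose that the costs are additive, that $k<n$ agents share a cost function $v$, and that $e_1,\dots,e_m$ is a non-increasing ordering for every other agent. If $v$ demotes at most $k$ chores in this ordering, then an EFX allocation exists and can be found in polynomial time.
\end{theorem}
\begin{proof}
Let $D$ be the set of demoted chores. List the chores in non-increasing order of $v$, breaking ties in favor of the smaller index. Each chore is light for $v$ when its turn comes. A chore $e_s\notin D$ is preceded only by chores of smaller index, so it is light for all agents. Apply Corollary~\ref{cor:sequence} to the empty allocation, with the $k$ agents as $R$.
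\end{proof}

\begin{theorem}\label{thm:types}
Let $2\le k\le n/2$. Suppose that $k$ agents have an additive cost function $v$ and the other $n-k$ have an additive cost function $u$. If at most $k+1$ chores are disputed, then an EFX allocation exists and can be found in polynomial time.
\end{theorem}
\begin{proof}
The \emph{owner} of a disputed chore is the one of $u$ and $v$ that assigns it the smaller cost. List the chores in non-increasing order of $\min\{u(e),v(e)\}$. When its turn comes, an undisputed chore is light for both functions, and a disputed chore is light for its owner.
\begin{description}
\item[Case 1:] There are $k+1$ disputed chores with the same owner, and exactly $k$ agents have this cost function.\\
By symmetry, we may assume that the owner is $v$. Let $w$ be the first disputed chore in the list, and let $K$ be the set of chores before it. Apply Lemma~\ref{lem:one} with $\pi=v(w)$ and $\beta=u(w)$. Give the bundles of $\mathcal F$ to the $v$-agents and the others to the $u$-agents. By (a)--(c), this is an EFX allocation of $K\cup w$ that favors the $v$-agents. Only $k$ disputed chores remain, so Corollary~\ref{cor:sequence} completes the allocation.

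\item[Case 2:] Otherwise.\\
Build a partition by following the list. Add each disputed chore to a bundle that is cheapest for its owner. Add each undisputed chore to a bundle $X$ minimizing $\min\{u(X),v(X)\}$, and note that $X$ is cheapest for every function that attains this minimum. By Observation~\ref{ob:basic}, the following hold throughout:
\begin{itemize}
\item a bundle with no disputed chore is accepted by both functions;
\item a bundle with exactly one disputed chore is accepted by the owner of that chore;
\item every other bundle is accepted by at least one function.
\end{itemize}
At the end, label each bundle that contains a disputed chore with a function that accepts it, choosing the owner if there is exactly one such chore. Each function belongs to at least $k$ agents. So a label can occur more often than it has agents only if $k+1$ disputed chores lie in distinct bundles and have the same owner, which has exactly $k$ agents. This is excluded in the present case. Hence we can assign the labeled bundles according to their labels, and the others arbitrarily.
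\end{description}
Both constructions run in polynomial time.
\end{proof}

\section{Three Agents, One of Whom Is Additive}\label{sec:n3}
We finally turn to $n=3$ and allow two agents to be non-additive. Recall that $c$ is \emph{submodular} if $c(X\cup e)-c(X)\ge c(Y\cup e)-c(Y)$ for all $X\subseteq Y$ and $e\notin Y$.

\begin{theorem}\label{thm:n3}
There is an instance with three agents, eight chores, and no EFX allocation in which $c_1$ is additive and $c_2$ and $c_3$ are monotone submodular.
\end{theorem}

We first give a strictly monotone instance and make it submodular at the end. The chores are $h_1,h_2,q_1,\dots,q_4,z_1,z_2$, and we call them $h$-, $q$-, and $z$-chores. Each cost function has the additive part shown in Table~\ref{tab:n3}. In addition, agent $i\in\{2,3\}$ pays a single \emph{surcharge} of $40$ on any set that contains both a $z$-chore and a pair from $F_i$, where
\[
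F_2=\{\{q_1,q_2\},\{q_3,q_4\}\},\qquad F_3=\{\{q_1,q_3\},\{q_2,q_4\}\}.
\]
Any three $q$-chores contain a pair from $F_2$ and a pair from $F_3$, but no pair belongs to both. This allows three agents to play the roles that need four agents in Section~\ref{sec:counter}.

\begin{table}[htb]
\centering
\begin{tabular}{c|cccc}
 & $h_1,h_2$ & $q_1,q_2,q_3$ & $q_4$ & $z_1,z_2$\\ \hline
agent 1 & 19 & 7 & 9 & 1\\
agents 2 and 3 & 40 & 7 & 9 & 1
\end{tabular}
\caption{The additive parts of the costs in Theorem~\ref{thm:n3}.}
\label{tab:n3}
\end{table}

\begin{proof}[Proof of Theorem~\ref{thm:n3}]
Let $X$ be a set without $h$-chores, and call it \emph{costly for $i$} if $c_i(X)\ge c_i(h_1)$. It is costly for agent 1 exactly when it has at least three $q$-chores, since otherwise it costs at most $18$. It is costly for $i\in\{2,3\}$ exactly when it incurs her surcharge, since otherwise it costs at most $32$. Call $X$ \emph{full} if it has at least three $q$-chores and a $z$-chore. By the choice of $F_2$ and $F_3$,
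\begin{equation}\label{eq:full}
X\text{ is costly for at least two agents}\iff X\text{ is full}\iff X\text{ is costly for all agents}.
\end{equation}

Suppose that an EFX allocation exists.
\begin{description}
\item[Case 1:] Some agent $i$ holds both $h$-chores.\\
Then both other bundles are costly for $i$. This is impossible for $i=1$, as there are only four $q$-chores. For $i\in\{2,3\}$, each of the two bundles must consist of one pair from $F_i$ and one $z$-chore. Neither of the other two agents pays a surcharge on these bundles, so both evaluate them at $15$ and $17$. The holder of the costlier bundle still has cost $16>15$ after removing her $z$-chore, a contradiction.

\item[Case 2:] Two different agents hold the $h$-chores.\\
Let $S$ be the third bundle, held by agent $i$. Suppose that $S$ is not costly for one of the other two agents. Then that agent holds only her $h$-chore. By strict monotonicity, the holder of the other $h$-chore has at most one further chore. So $S$ misses at most one of the six $q$- and $z$-chores and is full, contradicting~\eqref{eq:full}.

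Hence $S$ is costly for two agents, and it is full by~\eqref{eq:full}. At most one $q$-chore and one $z$-chore lie outside $S$. Thus one of the other two bundles has no $q$-chore and costs at most $c_i(h_1)+1$ for agent $i$.

If $i=1$, removing a $z$-chore from $S$ leaves cost at least $21>20$. If $i\in\{2,3\}$, then $S$ contains a pair from $F_i$ and a further $q$-chore. Removing that chore keeps the surcharge and leaves cost at least $55>41$. In both cases the allocation is not EFX.
\end{description}

It remains to obtain submodularity. We use a standard rescaling, similar to the one for supermodular functions in~\cite{CE}. For $i\in\{2,3\}$, let $r_i(X)$ be the number of distinct values of $c_i$ that are smaller than $c_i(X)$, and put $c_i'(X)=1-2^{-r_i(X)}$. Then $c_i'(\emptyset)=0$, and $c_i'$ orders all sets as $c_i$ does. So $c_i'$ is monotone, and there is still no EFX allocation. Since $c_i$ is strictly monotone, for $X\subsetneq Y$ and $e\notin Y$ we have
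\[
c_i'(X\cup e)-c_i'(X)\ge 2^{-r_i(X)-1}\ge 2^{-r_i(Y)}\ge c_i'(Y\cup e)-c_i'(Y).
\]
Therefore $c_i'$ is submodular.
\end{proof}

We remark that one case with a non-additive agent remains undecided for $n=3$: two additive agents with different orderings and one monotone agent. An existence proof for it would also settle the case of three additive agents.

\end{document}
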